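# Which inner iteration counts can make the MN-HSS and MN-SHSS methods fail?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Wu proved that the MN-HSS and MN-SHSS methods for $Ax-B|x|=b$ converge once the numbers $l_k$ of inner steps are large enough. We ask what can happen below that threshold, under their hypotheses and in exact arithmetic. Call a sequence $(l_k)$ *failing* if the iterates do not converge to the solution from some starting vector. Let $E$ be a set of sequences bounded by $m$ that is unchanged by adding or deleting finitely many initial terms. We prove that $E$ is the set of failing sequences bounded by $m$ for some instance of MN-HSS if and only if $E$ is analytic. In particular, every such Borel set occurs. The scalar shift can be prescribed, the outer contraction factor can be arbitrarily small, and the inner iteration can be exact after $m+1$ steps. It follows that the least valid threshold is not computable. For constant counts and for both methods, the possible sets of failing counts are exactly the finite sets, and failure can occur from almost every starting vector. The constructions use a general matrix $B$.

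**Keywords:** generalized absolute value equation; modified Newton-type method; inexact iteration method; HSS iteration; analytic set

**Mathematics Subject Classification:** 65H10, 65F10, 03E15

## 1. Introduction

We consider the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1.1}$$

It goes back to Rohn [2] and is closely tied to linear complementarity problems [3]. Wang, Cao and Chen [5] solve it by the modified Newton-type (MN) iteration

$$(A+\Omega)x^{(k+1)}=\Omega x^{(k)}+B|x^{(k)}|+b, \tag{1.2}$$

which for $\Omega=0$ is the Picard iteration [4]. Guo and Wu [1] replace the exact solve in (1.2) by $l_k$ steps of the HSS iteration [6] or of the single-step HSS (SHSS) iteration [7]. This gives the MN-HSS and MN-SHSS methods.

Write $W=A+\Omega=H+S$, with $H$ symmetric and $S$ skew-symmetric, and let $\alpha>0$ be the inner parameter. We call an instance $(A,B,b,\Omega,\alpha)$ *admissible* if $H$ is positive definite and

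$$\eta:=\|W^{-1}\|_2\,(\|B\|_2+\|\Omega\|_2)<1. \tag{1.3}$$

For MN-SHSS we also require

$$\alpha>\frac{\|S\|_2^2-\lambda_{\min}(H)^2}{2\lambda_{\min}(H)}. \tag{1.4}$$

These are the hypotheses of [1, Theorems 2.1 and 3.1]. The remaining hypothesis there, $\|A^{-1}B\|_2<1$, follows from (1.3). Those theorems give a unique solution $x^*$ and a number $N$ such that the method converges to $x^*$ from every starting vector whenever $\liminf l_k\ge N$.

Call $\ell=(l_k)_{k\ge0}$ a *schedule*, and say that it *fails* if $x^{(k)}\not\to x^*$ for some $x^{(0)}$. Our question is the following.

> Which sets of schedules can be the failing ones of an admissible instance?

One might expect some structure. Extra inner steps might never hurt, or it might be enough to test constant or periodic schedules. We show that none of this is true.

Earlier work gives sufficient conditions. The Picard-HSS and Picard-SHSS theorems [8–10] require enough inner steps, as does Nichols' theorem for linear two-stage methods [13]. Zhu and Qi [11] remark that suitable counts are hard to determine, and Yu, Chen and Han [12] use a residual tolerance instead. For linear systems with suitable regular splittings or $H$-splittings, every count works [14, 15]. In the other direction, Teukolsky [16] showed that additional corrector steps can destabilize the iterated Crank–Nicolson scheme. We know of no earlier classification of failing counts or schedules. Our results are in the spirit of the theorem that GMRES can have any nonincreasing convergence curve [17].

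Several ideas come from the theory of analog computation. We store stacks and oracles in real numbers as Siegelmann and Sontag do [18]. The closest precedent is the theorem of Cabessa and Villa [19] that nondeterministic analog neural networks recognize exactly the analytic sets of infinite words. Undecidability of global convergence for saturated linear systems is due to Blondel, Bournez, Koiran and Tsitsiklis [20]; see [21, 22] for later applications.

These results do not apply directly here. The networks of [19] have an input channel, a fixed initial state and unrestricted weights. MN-HSS has no input channel, its initial state is arbitrary, and (1.3) makes the exact iteration a contraction. The new ingredient is an HSS iteration that acts as an exact shift register. It lets the outer iteration measure its own inner counts, and it amplifies signals only when it is truncated.

Section 2 classifies failing schedules of MN-HSS. Section 3 classifies failing constant counts of MN-SHSS, with a proof that also covers MN-HSS. Section 4 gives examples, and Section 5 concludes.

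## 2. Failing schedules of the MN-HSS method for GAVE

Throughout, $\|\cdot\|$ is the 2-norm and $\mathbf 1$ is the vector of ones. We put $t_+=\max(t,0)$ and

$$\operatorname{sat}(t)=\tfrac12(|t|-|t-1|+1)\in[0,1].$$

These operations, and minima, act componentwise.

**Algorithm (MN-HSS [1]).** At outer step $k$, put $g=\Omega x^{(k)}+B|x^{(k)}|+b$. Starting from $x=x^{(k)}$, perform $l_k$ times the update $x\mapsto x^+$ given by

$$(\alpha I+H)x'=(\alpha I-S)x+g,\qquad(\alpha I+S)x^+=(\alpha I-H)x'+g. \tag{2.1}$$

The result is $x^{(k+1)}$.

If $T$ denotes the iteration matrix of (2.1), then

$$x^{(k+1)}=T^{l_k}x^{(k)}+(I-T^{l_k})W^{-1}\bigl(\Omega x^{(k)}+B|x^{(k)}|+b\bigr). \tag{2.2}$$

Multiplying $A,B,b,\Omega,\alpha$ by one positive number changes neither the iterates nor $\eta$. So a construction with $\Omega=\omega I$ for one $\omega>0$ gives a construction for every $\omega>0$.

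Let $\Sigma_m=\{1,\dots,m\}^{\mathbb N}$, with the product topology. A set $E\subseteq\Sigma_m$ is a *tail set* if, for $\ell\in\Sigma_m$, we have $(l_0,l_1,\dots)\in E$ exactly when $(l_1,l_2,\dots)\in E$.

We use two standard facts [23, Sections 14 and 25]. First, Borel sets in Polish spaces, and their projections, are analytic. Second, every analytic $E\subseteq\Sigma_m$ has the form

$$E=\{\ell:\ \exists\,\beta\in\mathbb N^{\mathbb N}\ \ \forall j\ \ (\ell|_j,\beta|_j)\in\Theta\}. \tag{2.3}$$

Here $|_j$ denotes the prefix of length $j$, and $\Theta$ is a *tree*: a prefix-closed set of pairs of finite words of equal length.

**Theorem 2.1.** *Let $m\ge1$ and let $E\subseteq\Sigma_m$ be a tail set. There is an admissible instance of MN-HSS whose failing schedules in $\Sigma_m$ are exactly those of $E$ if and only if $E$ is analytic.*

*In that case, for any $\omega\ge0$ and $\varepsilon\in(0,1)$, the instance can be chosen so that*

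$$\Omega=\omega I,\qquad\eta<\varepsilon,\qquad T^{m+1}=0, \tag{2.4}$$

*its order $n$ depends only on $m$, and every failing schedule, bounded or not, has a tail in $E$.*

The proof uses three lemmas. The first provides the shift register.

**Lemma 2.2.** *For every $s\ge1$ there are a positive definite matrix $W_0$ of order $m+2$, indexed by $0,\dots,m+1$, and an $m\times(m+2)$ matrix $L$ with*

$$\|W_0^{-1}\|\le1/s,\qquad\|L\|\le2m+1,$$

*such that the HSS iteration for $W_0$ with $\alpha=1$ has the following properties. Its iteration matrix satisfies $T^{m+1}=0$. After $j\ge m+1$ steps with right-hand sides $\phi_1e_0,\dots,\phi_je_0$, the iterate $x$ is a fixed linear function of $\phi_{j-m},\dots,\phi_j$, and*

$$(Lx)_i=\phi_j-\phi_{j-i},\qquad1\le i\le m.$$

*Proof.* Let $H=\operatorname{diag}(1,h,\dots,h,1)$ with $h>1$. Define $S$ through $\tilde x=(I+S)x$, where

$$\tilde x_i=x_0+\sum_{j=1}^{i}x_j-\sum_{j=i+1}^{m}x_j+s\,x_{m+1}\quad(0\le i\le m),\qquad\tilde x_{m+1}=x_{m+1}-s\sum_{j=0}^{m}x_j .$$

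Then $S$ is skew-symmetric. Put $W_0=H+S$.

For $1\le i\le m$ we have $\tilde x_i-\tilde x_{i-1}=2x_i$, so $((I-S)x)_i=2x_i-\tilde x_i=-\tilde x_{i-1}$. With $\kappa=(h-1)/(h+1)$ and $g=\phi e_0$, the step (2.1) therefore reads

$$\tilde x_0^+=\phi,\qquad\tilde x_i^+=\kappa\,\tilde x_{i-1}\quad(1\le i\le m),\qquad\tilde x_{m+1}^+=0 .$$

This proves the statements about the iteration, with $(Lx)_i=\tilde x_0-\kappa^{-i}\tilde x_i$.

Now let $h\to\infty$ with $s$ fixed. Then $(Lx)_i\to-2(x_1+\dots+x_i)$, and the limiting matrix has norm at most $2m$. Also, $W_0^{-1}$ tends to the inverse of $\left(\begin{smallmatrix}1&s\\-s&1\end{smallmatrix}\right)$ on the coordinates $0$ and $m+1$, padded with zeros. That limit has norm $(1+s^2)^{-1/2}<1/s$. So every sufficiently large $h$ works. ∎

Number the inner steps consecutively through the whole run. For $1\le i\le m$, let $k(i)$ be the outer step containing the inner step that comes $i$ places before the last inner step of outer step $k$. Thus $k(i)=k$ if $i<l_k$, and $k-m\le k(i)<k$ otherwise. For a sequence $U_k\in\mathbb R^p$, define

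$$d_{k,i}=U_k-U_{k(i)},\qquad d_k=(d_{k,1},\dots,d_{k,m}).$$

An *expression* is a function built from affine operations and absolute values. Its *depth* is the nesting depth of the absolute values. The next lemma shows that MN-HSS can carry out any recursion

$$U_k=\operatorname{sat}\psi(d_{k-9},d_{k-10},\dots,d_{k-J}), \tag{2.5}$$

where $\psi$ is an $\mathbb R^p$-valued expression of depth at most $7$ with $\psi(0)=0$.

**Lemma 2.3.** *Given such a $\psi$, and given $\omega\ge0$ and $\varepsilon\in(0,1)$, there are an admissible instance satisfying (2.4) and a matrix $P$ for which the signal $U_k=P|x^{(k)}|+\frac12\mathbf 1$ has these properties.*

*(a) For every starting vector and schedule, (2.5) holds for all large $k$.*

*(b) If $(U_k)_{k\in\mathbb Z}\subset[0,1]^p$ and $(l_k)_{k\in\mathbb Z}$ satisfy (2.5) for $k\ge0$, then $(U_k)_{k\ge0}$ is the signal of some starting vector under the schedule $(l_k)_{k\ge0}$.*

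*(c) $x^{(k)}\to x^*$ if and only if $U_k\to0$.*

*The order depends only on $m$ and the form of $\psi$, not on its coefficients. If these coefficients, $\omega$ and $\varepsilon$ are rational, a rational instance can be computed from them.*

*Proof.* **Step 1: a circuit for $\psi$.** We construct a recursion

$$y^{(k+1)}=C|y^{(k)}|+C'd_{k-1}+c,\qquad U_k=P|y^{(k)}|+\tfrac12\mathbf 1. \tag{2.6}$$

Each absolute value at nesting level $j$ in (2.5) receives a coordinate of $y$, which holds its argument at time $k-8+j$. Two further groups of coordinates hold $\psi$ and $\psi-\mathbf 1$ at time $k$, and $P$ forms $\operatorname{sat}\psi$ from them. Values needed later are passed along chains of coordinates by $t=|t+R_0|-R_0$. This identity is valid for a large enough $R_0$ whenever all entries of the $d_j$ lie in $[-1,1]$.

The circuit has no cycles, so we may take $C$ strictly lower triangular. For inputs in $[-1,1]$ it evaluates (2.5) after a bounded transient. For arbitrary inputs it still gives $U_k\in[0,1]^p$ for $k\ge1$, because its last two groups then differ by $\mathbf 1$.

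Replace $y_i$ by $\theta^iy_i$ for $i\ge1$. For small $\theta>0$ this makes

$$\|C\|+(2m+1)\|C'\|<\varepsilon/4 .$$

After this rescaling, choose $s>\max\{1,2\|P\|/\varepsilon\}$.

**Step 2: the instance for $\omega=0$.** Take $\alpha=1$ and let $W$ be block diagonal, with blocks of two kinds.

For each component $U^{(i)}$ of the signal, use a *register* $W_0$ from Lemma 2.2, with right-hand side $U^{(i)}e_0+RW_0\mathbf 1$. Its output is $L(|x|-R\mathbf 1)$, where $x$ is the state of that block.

For each coordinate of $y$, use a *gate*

$$W_1=I_2\otimes\begin{pmatrix}1&s\\-s&1\end{pmatrix}\quad\text{with right-hand side}\quad W_1\,(t,\;R,\;t+R,\;R)^T.$$

Here $y$ is the vector of first coordinates of the gates. The number $t$ is the corresponding entry on the right of the recursion (2.6), with the register outputs in place of $d_{k-1}$. A gate has symmetric part $\alpha I$, so one HSS step solves it exactly.

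All right-hand sides are affine in the absolute values of the unknowns, so they define $B$ and $b$. We have $T^{m+1}=0$ and

$$\eta\le\frac1s\Bigl(\sqrt{2(1+s^2)}\;\frac\varepsilon4+\|P\|\Bigr)<\varepsilon .$$

**Step 3: properties (a)–(c).** From $k=1$ on, the register inputs lie in $[0,1]$. By Lemma 2.2, the register states soon differ from $R\mathbf 1$ by at most a constant independent of $R$. For large $R$ they are then positive, and their outputs at time $k+1$ are $d_k$. Step 1 now gives (a).

Call the register coordinates and the last three coordinates of each gate the *offset coordinates*. Enlarging $R$, we obtain an integer $k_0$ and a bounded set $\mathcal K$ such that any $k_0$ outer steps map $\mathbb R^n$ into $\mathcal K$, and all offset coordinates are at least $1$ on $\mathcal K$.

For (b), feed the prescribed $U_k$ to the registers from a sufficiently negative time on. At every time $k\ge0$ the gates output the prescribed $U_k$. So the states from time $0$ on form an orbit of MN-HSS.

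For (c), note that for large $k$ the vector $x^{(k)}$ is a continuous function of boundedly many preceding $U_j$. Only finitely many such functions occur, since counts above $m$ all act alike. At $U=0$ they all give the same vector $\bar x$, in which the registers equal $R\mathbf 1$ and the circuit has zero input. Since $\psi(0)=0$, this vector has signal $0$ and solves (1.1). Hence $\bar x=x^*$, and (c) follows.

**Step 4: a positive shift.** Define $\hat x$, an affine function of $|x|$, block by block. On a register let $\hat x=|x|$. On a gate with state $X$ let

$$\hat X=\bigl((|X_2|-R)/s+|X_3|-R,\ |X_2|,\ |X_3|,\ |X_4|\bigr)^T.$$

Keep $W$, put $\Omega=\omega I$ and $A=W-\omega I$, and subtract $\omega\hat x$ from $B|x|+b$. The right-hand side $g$ then gains the term $\omega(x-\hat x)$. For small $\omega$ we still have $\eta<\varepsilon$.

The unperturbed step maps are Lipschitz and finite in number. Hence, for $\omega\le1$ and some constant $c_1$,

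$$\operatorname{dist}(x^{(k+k_0)},\mathcal K)\le c_1\omega\,(1+\|x^{(k)}\|).$$

For small $\omega$, every orbit therefore eventually stays within distance $1/2$ of $\mathcal K$. Its offset coordinates are then positive.

From that time on, $x-\hat x$ vanishes on the registers. On a gate it equals $\delta(X)e_1$, where

$$\delta(X)=X_1-(X_2-R)/s-(X_3-R).$$

The next state of the gate is

$$X^+=(t,R,t+R,R)^T+\frac{\omega\,\delta(X)}{1+s^2}\,(1,s,0,0)^T,$$

and $\delta(X^+)=0$. So the perturbation vanishes identically after finitely many steps. It also vanishes at $\bar x$ and along the orbits constructed for (b). Thus (a)–(c) persist, and rescaling gives the prescribed $\omega$.

Every parameter above only has to be large or small enough, in terms of bounds computable from the earlier choices. This proves the assertion about rational data. ∎

We next describe a machine that tests membership in $E$. Fix $\Theta$ as in (2.3), and put $D=m+9$ and $q=m+2$. The machine has a finite control and seven stacks over $\{1,\dots,q\}$, where the letter $q$ is written $\#$. The stacks are INPUT, BUFFER, ORACLE, WITNESS, MEMORY and two scratch stacks. They may be finite or infinite, and the machine halts if one of them is empty. At every step it receives a word of $\{1,\dots,m\}^D$ and pushes it on INPUT.

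Let $\Pi$ be a Turing program that decides membership in $\Theta$ while reading an infinite word $\chi$, both written over $\{1,2\}$. Such a pair always exists, since $\chi$ may be a table of $\Theta$.

The control has a special state WAIT, in which the machine either stays or starts a *round*. To start a round it does the following in one step, before pushing the received word. It copies INPUT to BUFFER, resets INPUT and the scratch stacks to $\#^\infty$, and sets ORACLE to $\Pi\#\chi$. It then executes this program.

1. Pop MEMORY down to the first $\#$ and decode a pair $(v,\beta)$ of finite words over $\{1,\dots,m\}$ and $\mathbb N$.
2. Pop BUFFER down to the first $\#$ and append those letters to $v$ in their order of arrival.
3. Pop a word $1^i\#$ from WITNESS and append $i$ to $\beta$.
4. Let $j$ be the smaller of the lengths of $v$ and $\beta$. Run $\Pi$, and halt unless $(v|_j,\beta|_j)\in\Theta$.
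5. Push $\#$ and the code of $(v,\beta)$ on MEMORY, and enter WAIT.

Malformed data cause a halt or a round that never ends. Two stacks simulate a Turing tape, so a finite control depending only on $m$ can execute this program.

**Lemma 2.4.** *Let $E$ be the tail set (2.3), and let $\ell'\in\Sigma_m$ be the concatenation of the received words.*

*(a) If a run from any configuration starts infinitely many rounds, then $\ell'\in E$.*

*(b) If $\ell'\in E$, there is a configuration in state WAIT, with infinite stacks, from which the machine never halts and completes every round that it starts.*

*Proof.* (a) Every round that is started is completed. The first one resets INPUT, so the later rounds append to $v$ exactly the letters received since then. Thus $v$ increases to a sequence consisting of a finite word followed by a tail of $\ell'$, and $\beta$ increases to an infinite sequence. Arbitrarily long prefixes of this pair lie in $\Theta$, hence all do. So the limit of $v$ is in $E$. Since $E$ is a tail set, $\ell'\in E$.

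(b) Take $\beta$ as in (2.3) for $\ell'$. Put $1^{\beta_0}\#1^{\beta_1}\#\cdots$ on WITNESS, the code of the empty pair followed by $\#^\infty$ on MEMORY, and $\#^\infty$ on the other stacks. Then every test in step 4 succeeds. ∎

*Proof of Theorem 2.1.* Each iterate is a continuous function of $(\ell,x^{(0)})\in\Sigma_m\times\mathbb R^n$. So the pairs with $x^{(k)}\not\to x^*$ form a Borel set, and its projection is analytic. This proves necessity. Now assume that $E$ is analytic.

**Step 1: encoding the machine.** For a letter $a$, let $\pi_a(\xi)=(a+\xi)/(q+2)$. The intervals $\pi_a((0,1))$ are disjoint. A number $\xi\in(0,1)$ represents a stack as follows. If $\xi\in\pi_a((0,1))$, the top letter is $a$ and the rest is represented by $\pi_a^{-1}(\xi)$. If there is no such $a$, the stack is empty. Pushing, popping, copying and resetting are then affine operations. An infinite word is represented by the number with those digits in base $q+2$. That number is at distance at least $(q+2)^{-2}$ from the ends of its interval.

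Represent the stacks by $\xi_1,\dots,\xi_7$. If there are $Q$ control states, represent state $i$ by $\xi_0\in((i-1)/Q,\,i/Q)$, and let each transition set $\xi_0$ to the midpoint for the new state.

We add an *amplitude* $\lambda>0$. In WAIT with $\lambda<1/5$, the machine stays and doubles $\lambda$. In WAIT with $\lambda>1/5$, it starts a round and halves $\lambda$. In every other state it halves $\lambda$. Each stay in WAIT is finite, so along an infinite run

$$\lambda\not\to0\iff\text{infinitely many rounds are started}. \tag{2.7}$$

Encode a configuration as $u=(z,\lambda,\lambda\xi_0,\dots,\lambda\xi_7)\in\mathbb R^{10}$, where $z$ is a check coordinate. Give a word $(j_0,\dots,j_{D-1})$ of positive integers the code

$$\sum_{i=0}^{D-1}(m+1)^i\,(m+1-j_i)_+ .$$

A word in $\{1,\dots,m\}^D$ shares its code with no other word of length $D$.

A *rule* $\nu$ is a non-halting choice of a control state, seven top letters, a received word in $\{1,\dots,m\}^D$ with code $a$, and, in WAIT, a side of $1/5$. Its *guard* consists of at most $20$ strict affine inequalities in $(u,\lambda',c)\in\mathbb R^{12}$:

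- the inequality $z>\lambda$;
- sixteen inequalities placing each $\lambda\xi_i$ between $\lambda$ times the ends of its interval, which force $\lambda>0$;
- the two inequalities $|c-a\lambda'|<\lambda'/2$;
- in WAIT, the comparison of $\lambda$ with $1/5$.

Different rules have disjoint guards. Let $\mu_\nu$ be the smallest slack in the guard of $\nu$. The next configuration, with check coordinate $2\lambda^+$, is a linear function

$$G_\nu u=(2\lambda^+,\lambda^+,\lambda^+\xi_0^+,\dots,\lambda^+\xi_7^+).$$

Put $\gamma=\min\{1/(2Q),(q+2)^{-2}\}$ and

$$f(u,\lambda',c)=\sum_\nu\Bigl(\min\bigl\{G_\nu u,\ (4\mu_\nu/\gamma)\mathbf 1\bigr\}\Bigr)_+ .$$

A minimum of $21$ affine functions has depth $5$, so $f$ has depth at most $6$. For $u\in[0,1]^{10}$ its values lie in $[0,1]^{10}$. It has three further properties.

(F1) If no guard holds, then $f=0$. In particular $f(0,\cdot,\cdot)=0$.

(F2) If the guard of $\nu$ holds and the first coordinate of $f$ exceeds the second, then $f$ agrees with $G_\nu u$ in its last nine coordinates. Indeed, $4\mu_\nu/\gamma$ must then exceed $\lambda^+$, and these coordinates of $G_\nu u$ are at most $\lambda^+$.

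(F3) Suppose that the guard of $\nu$ holds, the stacks are infinite, $\xi_0$ is a midpoint, $z=2\lambda$, $c=a\lambda'$, $\lambda'\ge\lambda/2$, and $\lambda\le1/4$ is a power of $2$. Then $\mu_\nu\ge\gamma\lambda$. Since $2\lambda^+\le4\lambda$, we get $f=G_\nu u$.

**Step 2: the recursion.** Take the signal $U_k=(u_k,v_k^0,\dots,v_k^{D-1})\in\mathbb R^{10+D}$. Write $d^u_{k,i}$ and $d^{\,j}_{k,i}$ for the corresponding parts of $d_{k,i}$, and $\lambda(\cdot)$ for the second coordinate of a vector in $\mathbb R^{10}$. Define

$$r_k=(d^u_{k,m})_+,\qquad c_k=\sum_{j=0}^{D-1}(m+1)^j\sum_{i=1}^m(d^{\,j}_{k+j,i})_+,\qquad w_k=f\bigl(r_{k-D},\lambda(r_{k-2D}),c_{k-2D}\bigr),$$

$$\Psi_k=w_k-\sum_{1\le|j|\le m}(\mathbf 1^Tw_{k+j})\,\mathbf 1 .$$

The recursion is

$$u_k=\operatorname{sat}\Psi_k,\qquad v_k^j=\operatorname{sat}\lambda(\Psi_{k-j}). \tag{2.8}$$

The expression $\Psi_k$ has depth at most $7$ and vanishes at zero. It involves no $d_j$ later than $d_{k+m-D}=d_{k-9}$. So Lemma 2.3 supplies an instance satisfying (2.4). Its order depends only on $m$, because $E$ enters only through the real number representing $\Pi\#\chi$.

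Call a sequence *sparse* if its nonzero terms are more than $m$ indices apart. For a sparse nonnegative component of the signal, $(d_{k,i})_+$ equals that component of $U_k$ when $l_k\le i$, and equals $0$ otherwise.

Suppose that $u$ is sparse and $v_k^j=\lambda(u_{k-j})$. Let $a_k$ be the code of $(l_k,\dots,l_{k+D-1})$. Then

$$r_k=\begin{cases}u_k,&l_k\le m,\\0,&l_k>m,\end{cases}\qquad c_k=\lambda(u_k)\,a_k .$$

By (F1), $w$ is also sparse, so $\operatorname{sat}\Psi_k=w_k$. The first equation of (2.8) thus reduces to

$$u_{k+D}=f\bigl(r_k,\ \lambda(r_{k-D}),\ \lambda(u_{k-D})\,a_{k-D}\bigr). \tag{2.9}$$

**Step 3: every failing schedule has a tail in $E$.** Take an orbit that does not converge to $x^*$. By Lemma 2.3(a), (2.8) holds for large $k$. If $u_k\ne0$, then $\mathbf 1^Tw_k>\mathbf 1^Tw_{k+j}$ for $1\le|j|\le m$. Two indices within distance $m$ cannot both have this property. So $u$ is eventually sparse, and (2.9) holds for large $k$.

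By Lemma 2.3(c), $u_k\not\to0$ along some residue class modulo $D$. Zero is absorbing in (2.9), so all late terms of this class are nonzero. Along the class, (F1) shows that $r_k=u_k$ and that some guard holds at each step. The codes are integers, so the guards force all late counts to be at most $m$. They also force the received words to be consecutive blocks of the schedule.

Every guard contains $z>\lambda$. By (F2), the last nine coordinates therefore follow an infinite run of the machine exactly. All ten coordinates are eventually at most $2\lambda$, so $\lambda\not\to0$. By (2.7) and Lemma 2.4(a), a tail of the schedule lies in $E$. If the schedule is in $\Sigma_m$, it lies in $E$ itself.

**Step 4: every $\ell\in E$ fails.** Put $l_k=1$ for $k<0$. Then $\ell'=(l_k)_{k\ge-2D}$ belongs to $E$. Let $u_{-2D}=u_{-D}$ encode the configuration of Lemma 2.4(b), with $\lambda=1/4$, $z=1/2$ and $\xi_0$ a midpoint. Let $u_0,u_D,u_{2D},\dots$ encode its successors on input $\ell'$. Put $u_k=0$ at all other indices, and $v_k^j=\lambda(u_{k-j})$.

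The amplitudes are powers of $2$ not exceeding $1/4$. By (F1) and (F3), $u_k=w_k=\operatorname{sat}\Psi_k$ for all $k>-D$. Hence (2.8) holds for $k\ge0$, and Lemma 2.3(b) gives an orbit with this signal. The machine starts infinitely many rounds, so $U_k\not\to0$. By Lemma 2.3(c), $\ell$ fails. ∎

In these instances, counts above $m$ give $d_k=0$. So the exact iteration (1.2) reaches $x^*$ in finitely many steps, and each inner iteration also terminates. The behaviour in Theorem 2.1 is caused by truncation alone.

Let $N_*$ be the least $N\ge1$ such that no schedule with $\liminf l_k\ge N$ fails. It is the best possible threshold in [1, Theorem 2.1].

**Corollary 2.5.** *Fix $m\ge1$ and rational $\omega\ge0$, $\varepsilon\in(0,1)$. There is an order $n$ for which no algorithm distinguishes $N_*=1$ from $N_*=m+1$ among rational admissible instances of order $n$ satisfying (2.4). Deciding whether $N_*=1$ is even $\Pi^1_1$-hard.*

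*Proof.* Let $X\subseteq\mathbb N$ be a $\Pi^1_1$ set, for example the halting set. By Kleene's normal form [24, Chapter 16], there are uniformly decidable trees $\Theta_e$ of words over $\mathbb N$ such that $e\in X$ exactly when $\Theta_e$ has no infinite branch.

Let $\Theta$ consist of the pairs of equal length whose second word lies in $\Theta_e$. Then $E=\emptyset$ for $e\in X$, and $E=\Sigma_m$ otherwise. We may take $\chi=1^\infty$, so the number representing $\Pi\#\chi$ is rational and computable from $e$. The construction then yields a rational instance computable from $e$. If $e\in X$, no schedule fails. Otherwise the constant schedule $m$ fails, and no schedule with $\liminf l_k>m$ does. ∎

## 3. Failing counts of the MN-SHSS method for GAVE

**Algorithm (MN-SHSS [1]).** Proceed as in MN-HSS, with (2.1) replaced by

$$(\alpha I+H)x^+=(\alpha I-S)x+g .$$

Formula (2.2) holds with $T=(\alpha I+H)^{-1}(\alpha I-S)$. This matrix is never singular, so the register of Section 2 is not available. For constant schedules $l_k\equiv l$ we use resonance instead. This also gives a stronger kind of failure.

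**Theorem 3.1.** *Choose either MN-SHSS or MN-HSS. A set $F$ of positive integers is the set of failing constant counts of an admissible instance if and only if $F$ is finite.*

*For finite $F$ and any $\omega\ge0$, $\varepsilon\in(0,1)$, the instance can be chosen with $\Omega=\omega I$ and $\eta<\varepsilon$, and so that for each $l\in F$ the starting vectors from which the method converges to $x^*$ have Lebesgue measure zero.*

*Proof.* Finiteness follows from the theorems of [1]. Let $F$ be finite, and first take $\omega=0$.

**Step 1: the blocks.** Put $z_l=((3-4i)/5)^l$. The number $z_1$ is not an algebraic integer, so it is not a root of unity. Let $\gamma,\tau\in(0,1/2)$ and $\rho=1-\gamma$. Identify $\mathbb R^2$ with $\mathbb C$. The matrix $W$ has one complex block and several equal real blocks:

| method | $\alpha$ | complex block | real block |
|---|---|---|---|
| MN-SHSS | $3$ | $5/\rho-3+4i$ | $3/\tau-3$ |
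| MN-HSS | $2$ | $2(1-\rho)/(1+\rho)+i$ | $2(1-\tau)/(1+\tau)$ |

In both cases $T$ is multiplication by $\rho z_1$ on the complex block and by $\tau$ on the real blocks. For MN-SHSS we have $\|S\|=4$ and $\lambda_{\min}(H)>2$, so (1.4) holds. For fixed $\tau$, both $W$ and $W^{-1}$ stay bounded as $\gamma\to0$.

**Step 2: a filter that selects $F$.** For $j\in F$ let $c_j=2jz_j/(1-z_j)$, and put $M=2\sum_{j\in F}|c_j|$. Fix a positive integer $l_*$ larger than $4M$ and than every element of $F$. With $\vartheta(z)=z((1+z)/2)^d$, define

$$p(z)=\sum_{j\in F}\bigl(c_j\vartheta(z_jz)+\bar c_j\vartheta(\bar z_jz)\bigr)=\sum_{i=0}^dp_iz^{i+1}.$$

This polynomial has real coefficients, and $|p|\le M$ on the closed unit disc. As $d\to\infty$, the value $p(\bar z_l)$ tends to $c_l$ for $l\in F$ and to $0$ for every other $l\ge1$. Put

$$q_l(z)=\frac{1-\tau^l}{z-\tau^l},\qquad\beta_l=\frac{p(q_l(z_l))\,(1-z_l)}{l\,z_l}.$$

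Fix $d$ large and then $\tau$ small, so that

$$|\beta_l-2|<\tfrac12\quad(l\in F),\qquad|\beta_l|<\tfrac12\quad(l\le l_*,\ l\notin F).$$

**Step 3: the equation.** The unknowns are $\zeta\in\mathbb C$ and the real numbers $v_1,\dots,v_d,y_1,y_2$. Write

$$v_0=\operatorname{Re}\zeta,\qquad u=\tfrac12(|y_1|-|y_2|),\qquad R=4/\gamma .$$

Define $B$ and $b$ by prescribing the components of $W^{-1}(B|x|+b)$, which we call *targets*:

$$\zeta:\ R+u,\qquad v_i:\ |v_{i-1}|,\qquad y_{1},y_2:\ \pm1+2\gamma\sum_{i=0}^dp_i(|v_i|-R).$$

The point $\zeta=v_i=R$, $y_1=1$, $y_2=-1$ solves the equation. By (2.2), an outer step replaces each unknown by $t$ times itself plus $1-t$ times its target. Here $t=\rho^lz_l$ for $\zeta$, and $t=\tau^l$ for the others.

Now multiply $\zeta$ by $\theta$ and $v_i$ by $\theta^{i+1}$, where $\theta=\gamma^{1/(d+2)}$. This change of variables commutes with $W$ and with the absolute value. In the new variables $\|B\|=O(\theta)$, so $\eta<\varepsilon$ for small $\gamma$. This is our instance. We analyse it in the old variables.

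Along every orbit $y_1-y_2\to2$. Hence $\limsup|u|\le1$ and $\limsup|\zeta-R|\le2/\gamma=R/2$. So all $v_i$ are eventually positive. From then on $y=(y_1+y_2)/2$ is, up to a geometrically decaying term, the response to $u$ of a stable causal linear system. Its transfer function is

$$L_l(z)=\gamma\,p(q_l(z))\Bigl(\frac{1-t}{z-t}+\frac{1-\bar t}{z-\bar t}\Bigr),\qquad t=\rho^lz_l .$$

Moreover $|u|\le|y|$ always, and $u=y$ near the solution.

**Step 4: counts outside $F$ converge.** On the unit circle $|q_l|\le1$. For all $l>l_*$ we therefore have

$$\max_{|z|=1}|L_l(z)|\le\frac{4M\gamma}{1-\rho^{l_*}}\longrightarrow\frac{4M}{l_*}<1\qquad(\gamma\to0).$$

Let $l\le l_*$ with $l\notin F$. On the unit circle $L_l\to0$ uniformly away from the two distinct points $z_l,\bar z_l$. Near $z_l$ we use $|z-t|\ge1-\rho^l\sim l\gamma$, and similarly near $\bar z_l$. This gives

$$\limsup_{\gamma\to0}\ \max_{|z|=1}|L_l(z)|\le|\beta_l|<1 .$$

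So for small $\gamma$ there is $\kappa<1$ with $\max_{|z|=1}|L_l|\le\kappa$ for all $l\notin F$.

We finish with the small-gain argument [25]. By Parseval's identity and causality, the $\ell^2$ norms over every finite initial time interval satisfy

$$\|y\|\le\kappa\|u\|+\text{const}\le\kappa\|y\|+\text{const},$$

with a constant independent of the interval. Hence $y$ is square summable, $u\to0$, and $x^{(k)}\to x^*$.

**Step 5: counts in $F$ fail almost everywhere.** Substitute $z=z_l(1+l\gamma\xi)$. As $\gamma\to0$, we have $L_l(z)\to\beta_l/(\xi+1)$ locally uniformly for $\xi\ne-1$. By Hurwitz's theorem, the equation $L_l(z)=1$ has a root with $\xi$ close to $\beta_l-1$. Since $\operatorname{Re}(\beta_l-1)>1/2$, this root has $|z|>1$.

The step map is affine near $x^*$, and this root is an eigenvalue of its linear part. So every orbit converging to $x^*$ eventually lies in one fixed proper affine subspace.

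On each orthant, the linear part of the step map in the new variables is $T^l+O(\theta)$. For $l\in F$ and small $\gamma$ it is nonsingular. Preimages of null sets are therefore null, and so is the set of starting vectors whose orbits converge to $x^*$.

**Step 6: a positive shift.** Keep $W$, put $\Omega=\omega I$ and $A=W-\omega I$, and replace $b$ by $b-\omega x^*$. The step map gains the block diagonal term $\omega(I-T^l)W^{-1}(x-x^*)$. This changes the pole $t$ of each block by $O(\omega)$, uniformly in $l$, and leaves the couplings unchanged. All unperturbed poles satisfy $|t|\le\rho<1$. Hence the strict inequalities in Steps 3–5 persist for small $\omega$, uniformly in $l$. Rescaling gives the prescribed $\omega$. ∎

## 4. Examples

Both examples are exact. No floating-point experiments are involved.

**Example 1.** Failure at an isolated count already occurs for $n=2$. Apply MN-HSS with $\Omega=0$ and $\alpha=9$ to

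$$A=\begin{pmatrix}1&-9\\9&1\end{pmatrix},\qquad B=\frac14\begin{pmatrix}1&0\\9&0\end{pmatrix},\qquad b=-\frac54\begin{pmatrix}1\\9\end{pmatrix}.$$

Then $\eta=1/4$ and $x^*=(-1,0)^T$. With $\zeta=x_1+ix_2$ and $t=(-0.8i)^l$, an outer step is

$$\zeta^+=t\zeta+(1-t)\,\frac{|x_1|-5}{4}.$$

- For $l\ge3$ this map is a contraction, because $|t|+|1-t|/4\le0.89$.
- For $l=1$ the transfer function from $(|x_1|-1)/4$ to $x_1+1$ is $(z+0.64)/(z^2+0.64)$. Its modulus is less than $4$ on the unit circle, since $1.4096+1.28c<16(0.1296+2.56c^2)$ for $c=\operatorname{Re}z$. The small-gain argument gives global convergence.
- For $l=2$ we get $x_1^+=-0.64x_1+0.41|x_1|-2.05$. This map is strictly decreasing, with slope $-1.05$ at its fixed point. So the iteration converges only if $x_1^{(0)}=-1$. It has the 2-cycle $\{5/37,\,-77/37\}$.

Thus one inner step works, three or more work, and two fail, in particular from the zero vector.

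**Example 2.** Take $m=10$ and $\Omega=5I$, the cap on inner steps and the shift of the first experiment in [1]. Each of the following subsets of $\Sigma_{10}$ is a Borel tail set:

1. the schedules that are eventually equal to $10$;
2. the schedules that are not eventually periodic;
3. the schedules whose average count tends to $\pi$.

By Theorem 2.1, each is the exact set of failing schedules in $\Sigma_{10}$ for some admissible instance. In the first, the method fails only if it eventually always does the most inner work allowed. In the second, every periodic schedule converges from every starting vector, while independent uniformly distributed counts give a failing schedule with probability one.

## 5. Conclusions

Under the hypotheses of Guo and Wu, the bounded tail sets of failing MN-HSS schedules are exactly the analytic ones, and the best threshold $N_*$ cannot be computed. For both of their methods, the sets of failing constant counts are exactly the finite sets. Any general theory of small inner counts therefore needs assumptions beyond theirs.

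The results concern prescribed schedules and specially constructed instances, in which $\alpha$ is chosen with the equation and may be large compared with $\omega$. In Theorem 2.1 the failing starting vectors may form a thin set, and we claim no robustness to rounding. We have not settled the case $B=I$, nor the classification of variable schedules for MN-SHSS.
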